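# A Complexity Dichotomy for Wasserstein Barycenters of Point Sets under Graph Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $k$ multisets of $m$ vertices in a graph with edge lengths, the *integral barycenter* problem asks for a multiset of $m$ vertices whose total 1-Wasserstein distance to them is least. On trees it is solved by the barycenter algorithm of Agarwal, Raghvendra, Shirzadian and Yao. We ask on which other graphs it can be solved exactly.

We answer this question for every minor-closed class of graphs. If the class contains one of six explicit families, the problem is NP-hard even with unit lengths. Otherwise it has a polynomial-time algorithm. Three paths with common endpoints already give a hard case. The tractable side includes wheels and graphs with bounded blocks, where the barycenter linear program need not have an integral optimum.

## 1 Introduction

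A Wasserstein barycenter summarizes a collection of distributions by a single one. Often each input is a set of $m$ indivisible objects, such as the positions of $m$ vehicles in a road network on one day. The summary should then consist of $m$ objects as well. The usual linear program does not guarantee this, since it may split an object among several locations.

On a tree the difficulty disappears. Agarwal, Raghvendra, Shirzadian and Yao [1] compute an exact barycenter there in near-linear time, and on integer inputs their augmentations move integer amounts. They point out that their approach can stop at a local minimum on other graphs. This paper determines where exact computation remains possible by any method.

**1.1 Problem statement.** Let $G=(V,E)$ be a connected simple graph with $n$ vertices and rational edge lengths $c\ge 0$. For $z\colon V\to\mathbb R$ and $S\subseteq V$, write $z(S)=\sum_{v\in S}z(v)$. If $z(V)=0$, let $\|z\|$ be the least cost of a flow whose net outflow at each $v$ is $z(v)$.

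A *point set of size $m$* is a function $\mu\colon V\to\mathbb Z_{\ge0}$ with $\mu(V)=m$. Given point sets $\mu_1,\dots,\mu_k$ of size $m$, an *integral barycenter* is a point set $\mu$ of size $m$ that minimizes
$$\Gamma(\mu)=\sum_{i=1}^k\|\mu-\mu_i\|.$$
Both $k$ and $m$ are part of the input. Unless stated otherwise, each $\mu_i$ is given as a list of $m$ vertices.

Integrality matters even in small graphs. Take $K_{2,3}$ with unit lengths and parts $\{a,b\}$, $\{x,y,z\}$, and take the inputs $abx$, $aby$, $abz$, $xyz$, $aaa$. The measure $\frac12(3\delta_a+\delta_x+\delta_y+\delta_z)$ costs $15/2$, while every point set costs at least $8$.

*Potentials and sides.* A *potential* is a function $\phi$ with $|\phi(u)-\phi(v)|\le c(uv)$ on every edge. A *side* is a set $S$ such that $G[S]$ and $G-S$ are both nonempty and connected. We use two standard formulas:
$$\|z\|=\max_{\phi}\langle\phi,z\rangle=\min_{T}\sum_{e\in T}c(e)\,|z(S_e)|.\tag{1.1}$$
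Here $\phi$ ranges over potentials and $T$ over spanning trees. The set $S_e$ is a component of $T-e$, and hence a side.

**1.2 Related work.** Without integrality, the problem is a linear program. Carlier, Chenchene and Eichinger [9] study its solutions under the name Wasserstein medians and construct them explicitly on the line. On trees, the algorithm of [1] runs in $O(nk\log^2n)$ time. Lin et al. [18] show that the fixed-support program is in general not a minimum-cost flow problem once $k\ge3$.

Integral barycenters arise in point-pattern statistics [19] and are closely related to multi-dimensional assignment [5]. Known hardness results for barycenters use high-dimensional Euclidean space [2] or, for sparse barycenters, the plane [8]. We know of no earlier classification by the underlying graph. Hirai [16] gives one for the minimum 0-extension problem, which has no transport between point sets.

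Several tools below come from earlier work. Passing to prefix sums on a cycle and fixing their total is due to Bartholdi, Orlin and Ratliff [6]. Our conflicts are Duffin's non-confluent pairs of edges, and Lemma 2.3 is essentially his [13]. Sides and excluded $K_{2,t}$ minors appear together in the integer programs of Aprile et al. [3]. Ding [10] and Ding and Marshall [11] describe the graphs that exclude a large $K_{2,t}$ or a large theta graph, respectively, although we do not use their theorems. The geometry behind Lemma 3.3 is that of an edge of the Lipschitz polytope [15].

**1.3 Summary of results.** Giving an edge length zero contracts it, and giving it a very large length effectively deletes it. Minor-closed classes are therefore the natural setting.

Define two *gadgets*, each a graph with a root. The gadget $H_1$ is $K_{2,3}$, rooted at a vertex of degree three. The gadget $H_2$ is $K_4$ with one edge subdivided once, rooted at the new vertex. For $t\ge3$, consider the following six graphs.

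- The complete bipartite graph $K_{2,t}$.
- The *theta* $\Theta_t$: two vertices joined by three paths, each with $t$ interior vertices.
- The *necklace* $N_t$: a $t$-cycle with every edge replaced by two paths of length two.
- The *twist* $X_t$: the graph $K_4$ with two disjoint edges each replaced by a path of $t$ edges.
- The *crowns* $Y^1_t$ and $Y^2_t$: a $t$-cycle with a copy of $H_1$, respectively $H_2$, attached by its root to every vertex.

Within each family, every member is a minor of the next. Our main result (Section 3) is that these six families are the only sources of hardness.

**THEOREM 1.1.** *Let $\mathcal G$ be a minor-closed class of graphs. If $\mathcal G$ contains all members of one of the six families, then computing an integral barycenter on $\mathcal G$ is NP-hard, even with unit lengths. Otherwise an integral barycenter on $\mathcal G$ can be computed in polynomial time, for arbitrary lengths.*

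The tractable classes include outerplanar graphs, minors of wheels, graphs with blocks of bounded size, and plane graphs with a bounded number of vertices off the outer face. In contrast, the hard graph $\Theta_t$ is a tree plus two edges.

The exponent in Theorem 1.1 depends on $\mathcal G$. For 2-connected graphs, which are the core of the proof (Section 2), we obtain more. Call a graph *$t$-free* if it has none of $K_{2,t},\Theta_t,N_t,X_t$ as a minor.

**THEOREM 1.2.** *There is a function $\beta$ such that an integral barycenter on a 2-connected $t$-free graph can be computed in $\beta(t)\cdot L^{O(1)}$ time, where $L$ is the input length with multiplicities written in binary.*

The proof of Theorem 1.2 starts from a longest cycle $C$. We show that $C$ misses boundedly many vertices. We also show that, apart from boundedly many exceptional edges, every cycle traverses the edges it shares with $C$ in a consistent direction. As a consequence, a bounded number of integrality constraints suffices, and everything else can be rounded without loss.

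For general graphs we combine the blocks by dynamic programming. The crowns account for the one remaining difficulty, which is a cycle carrying many branches with nonconvex cost. For hardness, we show how a pair of inputs imposes a penalty on the mass of a side, and we use such penalties to encode MAX-CUT.

## 2 Computing Barycenters in 2-Connected Graphs

Let $C$ be a directed cycle of $G$, with vertices $v_1,\dots,v_\ell$ and edges $e_j=v_jv_{j+1}$, where $v_{\ell+1}=v_1$. For a measure $\mu$, set $\pi_j=\mu(v_1)+\dots+\mu(v_j)$ and $\pi_0=0$. We write $O_t(1)$ for a quantity bounded in terms of $t$.

**2.1 Properties of an optimal solution.** Two edges of $C$ *conflict* if some cycle of $G$ traverses one in the direction of $C$ and the other against it. That cycle *witnesses* the conflict. A *conflict cover* is a set $U\subseteq E(C)$ that meets every conflicting pair.

**LEMMA 2.1.** *Let $U$ be a conflict cover. For $v\in V(C)$, let $F_v\colon[0,m]\to\mathbb R$ be convex, and affine between consecutive integers. Prescribe integer values for $\mu(v)$, $v\notin V(C)$, and for $\pi_j$, $e_j\in U$. Suppose $\mu$ minimizes*
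$$\Gamma(\mu)+\sum_{v\in V(C)}F_v(\mu(v))$$
*among nonnegative real measures of mass $m$ with these values. Then replacing every $\pi_j$ by $\lfloor\pi_j\rfloor$ gives an integral minimizer.*

*Proof.* Let $S$ be a side. Two edges of $C$ that both leave $S$ conflict: join their tails inside $S$ and their heads outside $S$. The same holds for two edges that enter $S$. We have
$$\mu(S)=\mu(S\setminus V(C))+\pi_\ell\mathbf 1_S(v_\ell)+\sum_{j<\ell}\pi_j\big(\mathbf 1_S(v_j)-\mathbf 1_S(v_{j+1})\big),$$
and $\pi_\ell$ is an integer. Hence $\mu(S)$ is a prescribed integer plus $\pi_j-\pi_{j'}$ for some $j,j'\ge0$. So is $\mu(v)$ for $v\in V(C)$.

Choose $\tau$ uniformly in $[0,1)$, and obtain $\mu^\tau$ by replacing each $\pi_j$ with $\lfloor\pi_j+\tau\rfloor$. This measure is integral and feasible. If $S$ is a side or a single vertex, then $\mu^\tau(S)$ is the floor or ceiling of $\mu(S)$, and its mean is $\mu(S)$. Thus every term $F_v(\mu(v))$ and every quantity $|\mu(S)-\mu_i(S)|$ is preserved in expectation.

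For each $i$, fix a tree attaining (1.1) for $\mu-\mu_i$. Using the same tree for $\mu^\tau-\mu_i$ gives $\mathbb E\|\mu^\tau-\mu_i\|\le\|\mu-\mu_i\|$. Therefore every outcome of positive probability is a minimizer, and $\mu^0$ is such an outcome. ∎

*Ears and witnesses.* An *ear* is a path that has distinct ends on $C$ and shares no other vertex, and no edge, with $C$. A *chord* is an ear with one edge. Two ears *cross* if they are vertex-disjoint and their ends alternate around $C$. A chord is *crossed* if it crosses some ear.

**LEMMA 2.2.** *Every conflict has a witness that uses no uncrossed chord.*

*Proof.* Let a witness $D$ use an uncrossed chord $uv$. No ear joins the interiors of the two arcs of $C$ between $u$ and $v$, so $\{u,v\}$ separates these interiors. The path $D-uv$ therefore avoids one of them. Replace $uv$ by that arc. The new cycle witnesses the same conflict and has fewer chords. ∎

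**LEMMA 2.3.** *If $D$ witnesses a conflict between $e$ and $f$, then $C\cup D$ contains a subdivision of $K_4$ in which $e$ and $f$ lie on disjoint subdivided edges.*

*Proof.* Conflicting edges share no vertex. Write $e=ab$. Each of $C-e-f$ and $D-e-f$ consists of two disjoint paths from $\{a,b\}$ to the ends of $f$, and the two pairings differ. Let $Q_a,Q_b$ be the paths of $D$. In $(C\cup D)-e-f$, choose disjoint paths $P_a,P_b$ with the pairing of $C$, maximizing the total length of the initial segments they share with $Q_a,Q_b$. Let these segments end at $a'$ and $b'$.

After leaving $a'$, the path $Q_a$ meets $P_a\cup P_b$ again. If it first met $P_a$, we could reroute $P_a$ and lengthen the shared segment. So it first meets $P_b$. It does so beyond $b'$, because it avoids $Q_b$. Symmetrically, $Q_b$ goes from $b'$ to a vertex of $P_a$ beyond $a'$. These two subpaths, together with the cycle $P_a\cup P_b\cup\{e,f\}$, form the required subdivision. ∎

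**2.2 Properties of a longest cycle.** In this subsection $G$ is 2-connected and $t$-free.

**LEMMA 2.4.** *No cycle of $G$ has $t^2$ internally disjoint ears, each with an interior vertex and with nonconsecutive ends.*

*Proof.* Delete one edge of the cycle. Each ear spans a subpath with at least two edges. Among $t^2$ subpaths of a path, either $t$ are edge-disjoint or $t$ share an edge. In the first case the cycle and those ears contract to $N_t$. In the second, contracting the two parts of the path on either side of the shared edge gives a $K_{2,t}$ minor. ∎

From now on, $C$ is a longest cycle.

**LEMMA 2.5.** *The graph $G-V(C)$ has fewer than $t^2$ components and $O_t(1)$ vertices.*

*Proof.* Each component $K$ contains the interior of an ear. The ends of this ear are nonconsecutive because $C$ is longest. Lemma 2.4 now bounds the number of components.

Both arcs between the ends of an ear are at least as long as the ear. Since $\Theta_t$ is excluded, every ear has at most $t$ edges.

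Suppose $|K|\ge2$. Contracting $C$ in $G[K\cup V(C)]$ gives a 2-connected graph $G_K$. A cycle of $G_K$ comes either from an ear or from a cycle $D$ that meets $C$ in at most one vertex. In the latter case, join $D$ to $C$ by two disjoint paths, using the common vertex as one of them if there is one. These paths and the longer arc of $D$ form an ear with at least $|D|/2$ edges. Thus all cycles of $G_K$ have at most $2t$ edges.

A 2-connected graph with a path of length $s$ has a cycle of length at least $\sqrt s$ [12]. Hence a depth-first search tree of $G_K$ has depth at most $4t^2$. Its root has one child. For any other vertex $v$, each child subtree has an edge to a proper ancestor of $v$, so $t$ children would give a $K_{2,t}$ minor. Therefore $|K|=O_t(1)$. ∎

**LEMMA 2.6.** *Some set of $O_t(1)$ vertices meets every crossed chord.*

*Proof.* Call an ear *short* if its ends are at distance less than $2t$ along $C$. Two crossing ears cut $C$ into four arcs. Since $X_t$ is excluded, each pair of opposite arcs includes one with fewer than $t$ edges. So at least one of the two ears is short.

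*Short chords.* A *span* is an arc with fewer than $2t$ edges whose ends are joined by a crossed chord. Consider vertex-disjoint spans with interiors $I_j$. For each $j$, choose an ear $P_j$ from $I_j$ to a vertex $d_j$ outside the span. A digraph of outdegree at most one is 3-colorable, so we can keep a third of the spans in such a way that no kept $d_j$ lies in a kept span. Replace each kept span by its chord, obtaining a cycle $C'$.

Fewer than $t$ of the kept ears pass through any one component $K$ of $G-V(C)$. Otherwise $C'$, $K$ and the sets $I_j$ would give a $K_{2,t}$ minor.

Fewer than $t^2$ of the kept ears are chords. Otherwise $C'$ has more than three vertices, so each such $d_j$ is nonconsecutive on $C'$ with some end of its own span. Extending $P_j$ through $I_j$ to that end gives ears of $C'$ that contradict Lemma 2.4.

So there are only $O(t^3)$ disjoint spans. Every span meets a maximal disjoint family, and hence the union of all spans has $O_t(1)$ vertices. This union meets every short crossed chord and every chord that crosses a short chord.

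*Other chords.* Any remaining crossed chord $f$ is not short, so every ear crossing it is short. Such an ear is not a chord, and so it passes through a component $K$. Let $b,d$ be its ends. Every neighbor of $K$ on $C$, other than the ends of $f$, is joined to $b$ or to $d$ by an ear crossing $f$. It therefore lies at distance less than $2t$ from $b$ or $d$, and $K$ has at most $8t$ neighbors on $C$. Moreover, an end of $f$ lies within distance $2t$ of $b$. It suffices to add, for each component with at most $8t$ neighbors, all vertices of $C$ within distance $2t$ of those neighbors. ∎

**LEMMA 2.7.** *The cycle $C$ has a conflict cover of size $O_t(1)$, which can be found from $C$ in polynomial time.*

*Proof.* A chord $uv$ is crossed exactly when its two open arcs lie in the same component of $G-u-v$. Let $Z$ consist of $V\setminus V(C)$ and the ends of a maximal matching of crossed chords. By Lemmas 2.5 and 2.6, $|Z|=O_t(1)$.

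Consider the arcs of $C$ with fewer than $t$ edges that either meet $Z$, or avoid $Z$ and have two distinct neighbors in $Z$. Let $U$ be the union of their edge sets. For a fixed pair of neighbors, fewer than $t$ arcs of the second kind are disjoint, since $K_{2,t}$ is excluded. Hence $|U|=O_t(1)$.

Let $e,f$ conflict, and take a witness $D$ from Lemma 2.2. Every edge of $D$ outside $C$ has an end in $Z$. The edges $e$ and $f$ lie in different maximal common subpaths of $C$ and $D$. The interior vertices of these subpaths have degree two in $C\cup D$. If both had at least $t$ edges, Lemma 2.3 would give an $X_t$ minor.

So one of them, $P$, has fewer than $t$ edges. If $P$ avoids $Z$, then its two neighbors on $D$ lie in $Z$. They are distinct, because $D$ contains the other subpath. In either case $E(P)\subseteq U$. ∎

**2.3 Algorithm description.** Since $G$ excludes the planar graph $K_{2,t}$, it has treewidth $O_t(1)$ [20]. A longest cycle $C$ can therefore be found in $O_t(1)\cdot n^{O(1)}$ time [4, 7]. Compute $U$ by Lemma 2.7.

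Write the barycenter linear program, with one flow for each input. Require integrality only of $\mu(v)$ for $v\notin V(C)$ and of $\pi_j$ for $e_j\in U$. A mixed-integer program of length $L$ with $s$ integer variables can be solved in time $L^{O(1)}$ times a function of $s$ [17], and here $s=O_t(1)$. This program is a relaxation of our problem, and Lemma 2.1 rounds its optimum to a point set of the same cost. This proves Theorem 1.2.

## 3 Barycenters in Minor-Closed Classes

**3.1 High-level overview.** The cost $\Gamma$ is a sum over the blocks of $G$, and the blocks interact only through the number of points beyond each cut vertex. Section 3.2 records this interaction in tables. Lemma 2.1 can absorb any number of convex tables, and Section 3.3 shows that a nonconvex table forces a gadget. If the crowns are excluded, each block therefore sees few nonconvex tables. Sections 3.4 and 3.5 give the reductions, and Section 3.6 completes the proof.

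**3.2 Dynamic program over blocks.** Root $G$ at a vertex $\rho$. Let $V_v$ consist of $v$ and the vertices that $v$ separates from $\rho$, with $V_\rho=V$. For a block $B$, let $r_B$ be its vertex nearest to $\rho$.

Project a point set $\mu$ onto $B$ by giving each $v\ne r_B$ the mass $\mu(V_v)$ and giving $r_B$ the rest. Let $\Gamma_B$ be the objective on $B$ for the projected inputs. Flows decompose over blocks, so $\Gamma(\mu)$ is the sum over $B$ of $\Gamma_B$ evaluated at the projection of $\mu$.

For integers $0\le s\le m$, define
$$F_v(s)=\min\Big\{\sum_{B:\,r_B=v}F_B(s_B)\ :\ s_B\in\mathbb Z_{\ge0},\ \sum_B s_B\le s\Big\},\tag{3.1}$$
$$F_B(s)=\min\Big\{\Gamma_B(\nu)+\sum_{v\in B-r_B}F_v(\nu(v))\ :\ \nu(r_B)=m-s\Big\},\tag{3.2}$$
where $\nu$ ranges over point sets of size $m$ on $B$. By induction, $F_v(s)$ is the least total cost of the blocks inside $V_v$ when $s$ points are placed in $V_v$. The optimum is $F_\rho(m)$.

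**3.3 Convex tables.** A block $B$ is *tame* if it has neither gadget as a minor with $r_B$ in the branch set of the root.

**LEMMA 3.1.** *A tame 2-connected block $B$ has a cycle without conflicts that contains every vertex except possibly $r=r_B$.*

*Proof.* It suffices to find a cycle through $V(B)-r$ with no crossed chord. A witness from Lemma 2.2 would then consist of one arc and one ear through $r$, and such a cycle witnesses no conflict. We will use that two crossing chords of a cycle of length at least five give a subdivision of $K_{2,3}$.

Suppose $B$ has no subdivision of $K_{2,3}$. Then a longest cycle is Hamiltonian, since an ear through a missed vertex would have nonconsecutive ends. It has no crossing chords unless $B=K_4$. In that case take the triangle $B-r$.

Now suppose $B$ has such a subdivision. We claim:

(∗) *In every subdivision $\Theta$ of $K_{2,3}$ in $B$, the vertex $r$ is the only interior vertex of one of the three paths.*

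Call a vertex of $\Theta$ *lone* if it is the only interior vertex of its path. Any other vertex can be contracted into a branch vertex while keeping a subdivision of $K_{2,3}$. So if $r\in\Theta$, then $r$ is lone, or we would obtain $H_1$. If $r\notin\Theta$, take two paths from $r$ to $\Theta$ that share only $r$. Their ends must be lone for the same reason, and then we obtain $H_2$. This proves (∗).

By (∗), some cycle avoids $r$ and contains two nonconsecutive neighbors $a,b$ of $r$. Let $C$ be a longest such cycle, and suppose $K$ is a component of $B-V(C)-r$. If $K$ had two neighbors on $C$, an ear through $K$ would either lengthen $C$ or contradict (∗). So the neighbors of $K$ are $r$ and a single vertex $u\in C$.

For each $x\in\{a,b\}\setminus\{u\}$, there is an ear from $u$ through $K$ and $r$ to $x$. By (∗), $u$ and $x$ are consecutive. Hence $u\notin\{a,b\}$, and $u$ is adjacent to both. The three paths from $r$ to $u$ through $a$, $b$ and $K$ now contradict (∗). Thus $V(C)=V(B)-r$.

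A chord crossing an ear through $r$ would give $H_2$. Two crossing chords contradict (∗) if $|C|\ge5$. If $|C|=4$, one of them crosses the ear $arb$. So no chord is crossed. ∎

**LEMMA 3.2.** *If all blocks inside $V_v$ are tame, then the sequence $F_v(0),\dots,F_v(m)$ is convex.*

*Proof.* We use induction. Let $r_B=v$, and extend the convex tables $F_u$, $u\in B-v$, by linear interpolation. If $B$ is an edge, then (3.2) is a sum of convex functions of $s$.

Otherwise take $C$ from Lemma 3.1. If $v\notin C$, the condition $\nu(v)=m-s$ prescribes the only mass off $C$. If $v\in C$, number $C$ so that $v=v_\ell$. The condition then prescribes $\pi_{\ell-1}=s$. In both cases Lemma 2.1 shows that $F_B(s)$ equals the minimum of (3.2) over real measures, which is convex in $s$.

Finally, (3.1) is a min-plus convolution of the sequences $F_B$ and the zero sequence. This operation preserves convexity. ∎

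**3.4 Encoding constraints.** We turn to hardness, and from now on all lengths are $1$. Fix a set $R\subseteq V$ of *roots*, which will be empty except for the crowns. An edge is *tight* for a potential if the values at its ends differ by $1$. We direct it toward the smaller value.

A set $S$ is *admissible* if neither $S$ nor $V\setminus S$ is contained in $R$, and some potential satisfies:

- **(A1)** The tight edges form a spanning subgraph whose two components, ignoring directions, are $S$ and $V\setminus S$.
- **(A2)** Every root has both an entering and a leaving tight edge.

In a bipartite graph, every side $S$ has a potential satisfying (A1). Take a proper coloring $\chi\colon V\to\{0,1\}$, and use $\chi$ on $S$ and $1-\chi$ elsewhere. We call this the *coloring potential*.

**LEMMA 3.3.** *Let admissible sets $S_1,\dots,S_J$ be given with their potentials, together with integers $b_1,\dots,b_J$ and $A>0$. In time polynomial in $n$, $J$, $A$ and $\max|b_j|$, one can construct input point sets, a point set $p$ vanishing on $R$, and a number $\Gamma_0$ such that*
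$$\Gamma(p+h)\ \ge\ \Gamma_0+2\sum_j|h(S_j)-b_j|$$
*whenever $h(V)=0$. If also $\sum_v|h(v)|\le A$ and $h\ge0$ on $R$, then $p+h\ge0$ and equality holds.*

*Proof.* Consider one pair $(S,b)$, with potential $\phi$. The numbers $\lambda$ for which $\phi+\lambda\mathbf 1_S$ is a potential form an interval $[\lambda^-,\lambda^+]$ with $0$ in its interior. Its length $\kappa$ is $1$ or $2$, because $\phi$ is constant modulo $1$ on $S$ and on $V\setminus S$.

The tight edges form an acyclic digraph. For each tight edge, send one unit of flow along a maximal directed path through it. Let $z$ be the net outflow of the resulting flow. Then $z(S)=0$ by (A1), and $z$ vanishes on $R$ by (A2).

For $\Lambda>0$ and $g(V)=0$, formula (1.1) gives
$$\|\Lambda z+g\|\ \ge\ \langle\phi,\Lambda z+g\rangle+\max\{\lambda^-g(S),\lambda^+g(S)\}.\tag{3.3}$$
Equality holds if $\sum_v|g(v)|\le\Lambda$. To see this, suppose $g(S)\ge0$, the other case being symmetric. Some edge leaving $S$ is tight for $\phi+\lambda^+\mathbf 1_S$. Complete it to a spanning tree with edges that are tight for $\phi$. Route $g$ on this tree and add $\Lambda$ times the flow above. The result uses only tight edges of $\phi+\lambda^+\mathbf 1_S$, each in its own direction, so it attains the bound.

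Adding (3.3) for $g$ and $-g$ yields
$$\|\Lambda z+g\|+\|\Lambda z-g\|\ \ge\ 2\Lambda\langle\phi,z\rangle+\kappa|g(S)|.\tag{3.4}$$
Set $\Lambda=A+2\max|b_j|$ and $p=M\mathbf 1_{V\setminus R}$. Choose non-roots $s\in S$ and $s'\notin S$, and create the two inputs
$$p+b(\delta_s-\delta_{s'})\pm\Lambda z.$$
Include both twice if $\kappa=1$. A polynomially large integer $M\ge A$ makes all inputs nonnegative. The lemma follows from (3.4) with $g=h-b(\delta_s-\delta_{s'})$, summed over $j$. ∎

Set $A=2n$. Call $h$ *small* if $\sum_v|h(v)|\le A$. Every point set $p+h$ has $h$ integral and $h\ge0$ on $R$. We express three kinds of *constraints* by penalties, in which all sets are admissible.

1. The constraint $h(S)=b$ has penalty $|h(S)-b|$.
2. The constraint $h(S)\in\{0,1\}$ has penalty $|h(S)|+|h(S)-1|-1$.
3. If $r$ is a root and $S$ is the disjoint union of $\{r\}$, $S'$ and $S''$, the constraint $h(r)=0$ has penalty
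$$|h(S)+A|+|h(S')-A|+|h(S'')-A|-3A.$$
This is at least $h(r)$, with equality for small $h$.

Each penalty is nonnegative. It is at least $1$ if the constraint fails, and it is $0$ if the constraint holds and $h$ is small.

**3.5 The six reductions.** Unweighted MAX-CUT is NP-hard [14]. Take an instance with vertex set $\{1,\dots,q\}$ and edge set $E_0$, where $q\ge4$ is even. For each family we give a minor $G$ of one of its members, a list of constraints, integer linear forms $x_1,\dots,x_q$ in $h$, and admissible sets $S_{uv}$ for $u<v$. They have two properties:

- **(R1)** The constraints imply $h(S_{uv})-b=x_u+x_v-1$, where $b=0$ for the crowns and $b=1$ otherwise.
- **(R2)** Every $x\in\{0,1\}^q$ arises from a small integral $h$ with $h(V)=0$ that satisfies the constraints.

The first four graphs are bipartite and have no roots, so all their sides are admissible. In each of them, (R2) follows by solving the stated equations for $h$.

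*Complete bipartite graph.* Let $K_{2,q}$ have parts $\{a,a'\}$ and $\{1,\dots,q\}$. Impose $h(a)=0$. Set $x_v=h(v)$ and $S_{uv}=\{a,u,v\}$.

*Theta.* Let $a$ be a branch vertex of $\Theta_q$. Let $S(i,j,l)$ consist of $a$ and the first $i$, $j$ and $l$ interior vertices of the three paths. Impose $h(a)=0$ and
$$h(S(v,0,v))=h(S(0,v,v))=0\qquad(1\le v\le q).$$
Then $h(S(v,0,0))=h(S(0,v,0))$. Call this value $x_v$, and set $S_{uv}=S(u,v,0)$.

*Necklace.* Let $w_1,\dots,w_q$ be the vertices of degree four in $N_q$, and let $y_v,y_v'$ be the vertices between $w_v$ and $w_{v+1}$. Impose $h(w_v)=0$ and $h(\{w_v,y_v,y_v'\})=0$ for all $v$. Set $x_v=h(y_v)$. Let $S_{uv}$ consist of $y_u$, $y_v$ and the whole stretch of the necklace from $w_{u+1}$ to $w_v$.

*Twist.* The graph $X_q$ consists of two paths $P,Q$ with $q$ edges each, and four edges joining the ends of $P$ to the ends of $Q$. Let $P_v,Q_v$ be their first $v$ vertices. Impose $h(Q)=0$ and
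$$h\big(P_v\cup(Q\setminus Q_v)\big)=0\qquad(1\le v\le q).$$
Then $h(P_v)=h(Q_v)$. Call this value $x_v$, and set $S_{uv}=P_u\cup Q_v$.

*Crowns.* Both gadgets can be written on vertices $r,y_1,y_2,y_3,o$, where $o$ is adjacent to every $y_i$ and the root $r$ is adjacent to $y_1,y_2$. In $H_1$ the vertex $y_3$ is also adjacent to $r$. In $H_2$ it is instead adjacent to $y_1$ and $y_2$. Put $K=\{o,y_1,y_2,y_3\}$.

Within either gadget, the sets $\{o,y_i\}$ and $K$ have potentials satisfying (A1). For $H_1$, use coloring potentials. For $H_2$, use the following.

| Set | $r$ | $y_1$ | $y_2$ | $y_3$ | $o$ |
|---|---|---|---|---|---|
| $\{o,y_1\}$ | $1$ | $3/2$ | $0$ | $1$ | $1/2$ |
| $\{o,y_2\}$ | $1$ | $0$ | $3/2$ | $1$ | $1/2$ |
| $\{o,y_3\}$ | $1$ | $0$ | $0$ | $1/2$ | $-1/2$ |
| $K$ | $0$ | $0$ | $0$ | $1$ | $1$ |

Let $G$ be a cycle $w_1,\dots,w_{4q}$ with a copy of the gadget at each vertex of $R=\{w_2,w_4,\dots,w_{2q}\}$. Let $T_j$ consist of $w_1,\dots,w_j$ and their gadgets, and set $S_{uv}=T_{2v}\setminus T_{2u-1}$.

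The sets $T_j$, $j\le2q$, and $S_{uv}$ are admissible. Start with the coloring potential on the cycle, for which every root has a tight cycle edge. Extend it to each gadget by $\phi(r)\pm\operatorname{dist}(r,\cdot)$, choosing the sign so that (A2) holds.

The four sets inside a gadget are admissible too. On the cycle, use $\operatorname{dist}(w_1,\cdot)$, which already gives (A2). On that gadget, use a translate of its potential above. On the other gadgets, use $\phi(r)+\operatorname{dist}(r,\cdot)$.

Impose $h(T_j)\in\{0,1\}$ for $j\le2q$. In the gadget at $r=w_{2v}$, impose
$$h(\{o,y_1\})=h(\{o,y_2\})=0,\qquad h(\{o,y_3\})=1,\qquad h(r)=0.$$
The last constraint is available because $T_{2v}$ is the disjoint union of $\{r\}$, $T_{2v-1}$ and $K$. It follows that
$$h(T_{2v})-h(T_{2v-1})=h(K)=1-2h(o),$$
which is odd. With $x_v=h(T_{2v})$, we get $h(T_{2v-1})=1-x_v$, and this gives (R1).

For (R2), take $h(o)=1-x_v$ in the gadget at $w_{2v}$ and $h(w_{2v-1})=1-x_v-x_{v-1}$, where $x_0=0$. Take $h(w_{4q})=-x_q$, and zero on the other cycle vertices. The constraints determine the remaining entries, and all entries lie in $\{-1,0,1\}$.

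**3.6 Analysis.** Suppose first that $\mathcal G$ contains one of the six families, and hence the corresponding graph $G$ of Section 3.5. Apply Lemma 3.3 to the terms $|h(S_{uv})-b|$ for $uv\in E_0$, together with $|E_0|+1$ copies of every penalty. Let $\Phi(h)$ be their sum. For a known constant $\Gamma_1$, every point set $p+h$ satisfies $\Gamma(p+h)\ge\Gamma_1+2\Phi(h)$, with equality for small $h$.

Let $\gamma$ be the least number of edges left uncut by a bipartition of the MAX-CUT instance. If $h$ violates a constraint, then $\Phi(h)>|E_0|\ge\gamma$. Otherwise, split the vertices according to whether $x_v\ge1$. Each uncut edge has $|x_u+x_v-1|\ge1$, so $\Phi(h)\ge\gamma$ by (R1). By (R2), some small $h$ has $\Phi(h)=\gamma$. An integral barycenter therefore costs exactly $\Gamma_1+2\gamma$. Since $n$, $k$ and $m$ are polynomial in $q$, the problem is NP-hard.

Suppose now that $\mathcal G$ omits a member of every family. Then, for some $t$, every graph in $\mathcal G$ is $t$-free and excludes $Y_t^1$ and $Y_t^2$. We evaluate (3.1) and (3.2) bottom-up. Equation (3.1) is a sequence of min-plus convolutions, and (3.2) is immediate when $B$ is an edge.

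For a 2-connected block $B$, compute $C$ and $U$ as in Section 2.3. Call $v\in V(C)-r_B$ *exceptional* if its table $F_v$ is not convex. By Lemma 3.2, $V_v$ then contains a block $B'$ that is not tame. Contracting a path from $v$ to $r_{B'}$ exhibits a gadget minor of $G[V_v]$ rooted at $v$. These sets $V_v$ are disjoint, so $2t$ exceptional vertices would give $Y_t^1$ or $Y_t^2$ as a minor. Hence there are fewer than $2t$.

Add to $U$ the edges of $C$ incident to $r_B$ or to an exceptional vertex. Enumerate all values in $\{0,\dots,m\}$ for the masses off $C$ and for the $\pi_j$ with $e_j\in U$. There are $(m+1)^{O_t(1)}$ choices. Each determines $\nu$ off $C$, at $r_B$, and at all exceptional vertices. The remaining tables are convex, so each feasible choice leaves a linear program of polynomial size, whose optimum Lemma 2.1 rounds without loss. Taking the best choice for each value of $\nu(r_B)$ gives the table $F_B$.

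Backtracking from $F_\rho(m)$ recovers an integral barycenter in polynomial time. This completes the proof of Theorem 1.1. ∎

## 4 Conclusion

Assuming P ≠ NP, we have determined the minor-closed classes on which barycenters of point sets can be computed exactly in polynomial time. Three questions remain.

- Theorem 1.1 assumes that points are listed individually, while Theorem 1.2 allows binary multiplicities. Where does the boundary lie for binary multiplicities in graphs with cut vertices?
- Our reductions add a large constant to the objective, so they do not rule out a polynomial-time approximation scheme. Does one exist on theta graphs?
- The fractional problem is solvable in polynomial time on every graph. On which minor-closed classes can it be solved exactly in time almost linear in $nk$, as it can on trees?

## References

[1] P. K. Agarwal, S. Raghvendra, P. Shirzadian, and K. Yao. Efficient approximation algorithm for computing Wasserstein barycenter under Euclidean metric. In *Proc. SODA*, 2025.

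[2] J. M. Altschuler and E. Boix-Adserà. Wasserstein barycenters are NP-hard to compute. *SIAM J. Math. Data Sci.*, 4, 2022.

[3] M. Aprile, S. Fiorini, G. Joret, S. Kober, M. T. Seweryn, S. Weltge, and Y. Yuditsky. Integer programs with nearly totally unimodular matrices: the cographic case. In *Proc. SODA*, 2025.

[4] S. Arnborg, J. Lagergren, and D. Seese. Easy problems for tree-decomposable graphs. *J. Algorithms*, 12, 1991.

[5] H.-J. Bandelt, Y. Crama, and F. C. R. Spieksma. Approximation algorithms for multi-dimensional assignment problems with decomposable costs. *Discrete Appl. Math.*, 49, 1994.

[6] J. J. Bartholdi, J. B. Orlin, and H. D. Ratliff. Cyclic scheduling via integer programs with circular ones. *Oper. Res.*, 28, 1980.

[7] H. L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM J. Comput.*, 25, 1996.

[8] S. Borgwardt and S. Patterson. On the computational complexity of finding a sparse Wasserstein barycenter. *J. Comb. Optim.*, 41, 2021.

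[9] G. Carlier, E. Chenchene, and K. Eichinger. Wasserstein medians: robustness, PDE characterization and numerics. arXiv:2307.01765.

[10] G. Ding. Graphs without large $K_{2,n}$-minors. Preprint, 2017.

[11] G. Ding and E. Marshall. Excluding a large theta graph. Preprint, 2016.

[12] G. A. Dirac. Some theorems on abstract graphs. *Proc. London Math. Soc.* (3), 2, 1952.

[13] R. J. Duffin. Topology of series-parallel networks. *J. Math. Anal. Appl.*, 10, 1965.

[14] M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoret. Comput. Sci.*, 1, 1976.

[15] J. Gordon and F. Petrov. Combinatorics of the Lipschitz polytope. arXiv:1608.06848.

[16] H. Hirai. Discrete convexity and polynomial solvability in minimum 0-extension problems. *Math. Program.*, 155, 2016.

[17] H. W. Lenstra, Jr. Integer programming with a fixed number of variables. *Math. Oper. Res.*, 8, 1983.

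[18] T. Lin, N. Ho, X. Chen, M. Cuturi, and M. I. Jordan. Fixed-support Wasserstein barycenters: computational hardness and fast algorithm. In *Proc. NeurIPS*, 2020.

[19] R. Müller, D. Schuhmacher, and J. Mateu. Metrics and barycenters for point pattern data. *Stat. Comput.*, 30, 2020.

[20] N. Robertson and P. D. Seymour. Graph minors. V. Excluding a planar graph. *J. Combin. Theory Ser. B*, 41, 1986.
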